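# Global Intrinsic Path Following on $\mathsf{SO}(3)$ with Two or Four Linearizing Charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the exact tangential–transverse linearization of a fully actuated rigid body extends away from a smooth embedded closed path on $\mathsf{SO}(3)$. Akhtar obtained this linearization on a tubular neighborhood. We obtain the same normal form in charts that omit only a null set of attitudes, allow every angular velocity, and contain every trajectory of the normal form. At most four such charts cover the state space. Selecting one from the initial attitude and keeping it gives exact decoupling and exponential convergence from every initial state, with the feedback unchanged near the path. The least number of static linearizing controllers that can be used in this way is two if the path is isotopic to a full turn about a fixed axis, and four for every other path. The least dimension of the set omitted by such a chart is one and two, respectively. If a null set of initial states may be discarded, one chart omitting only finitely many circles suffices for every path.

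## I. Introduction

Many attitude maneuvers are specified by a route on $\mathsf{SO}(3)$ whose timing is left to a separate design. Transverse feedback linearization [2], [3] suits such tasks, because it makes the route invariant and the deviation from it obey linear dynamics. Its guarantees are usually local. Far from the path the coordinates or the decoupling matrix degenerate, and a trajectory can reach these singularities while its transverse error decays.

Several works address large initial errors. Malik, Tariq and Akhtar [4] estimate the region of attraction of a given linearizing controller. Bartelt et al. [5] obtain almost global path following for first-order systems on Lie groups by guiding vector fields. The domains of attraction of such fields are restricted by topology [6]. For a car-like robot, Wang, Akhtar and Sanfelice [7] combine a local linearizing controller with a second controller in a hybrid scheme. Casau et al. [8] globally stabilize a point of a compact manifold by switching between charts. These results do not provide exact tangential–transverse decoupling from every initial state.

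Our starting point is the main theorem of Akhtar [1]. For any smooth embedded closed attitude path, it assigns the tangential and transverse covariant accelerations independently on a tube of some radius $\delta_{\rm tub}$. Convergence is then proved on a sublevel set of the transverse energy, which restricts both the initial attitude and the initial velocity. For a fiber of $\mathsf{SO}(3)\to\mathbb S^2$, the coordinates are extended in [1] to the complement of a circle. We remove both restrictions for all paths and find the exact number of controllers needed to do so.

The lower bound is related to the Lusternik–Schnirelmann category of 3-manifolds [9] and the sectional category of subgroup inclusions [10]. It uses the standard complex of relative group homology, which was applied to fundamental classes of knot exteriors and cusped manifolds in [11], [12]. That complex is simplest when the peripheral subgroup is malnormal, a case characterized in [13]. Here the other cases must be treated too, and in one of them the obstruction is a torsion class.

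The contributions are the following.

1. We extend the tubular coordinates of any closed path to charts onto the whole normal bundle, and cover $\mathsf{SO}(3)$ with at most four of them; see Proposition 2 and Theorem 11(i).
2. We prove that the least number of static linearizing controllers, selected once from the initial state, is two or four according to the isotopy class of the path. We also find the least dimension of the omitted set; see Theorem 11(ii).
3. We show that the theorem of [1] holds for every path outside finitely many circles, and that no smaller dimension is possible; see Theorem 11(iii).
4. We obtain exponential convergence from every initial state, with uniform constants and a torque bound; see Corollary 12.

## II. Geometric Preliminaries and Dynamics

We use the notation of [1]. Let $Q=\mathsf{SO}(3)\cong\mathbb{RP}^3$, with the bi-invariant metric $\langle R[\xi]_\times,R[\zeta]_\times\rangle=\xi^T\zeta$, where $[\xi]_\times y=\xi\times y$. Its diameter is $\pi$, and $\nabla$ denotes its Levi-Civita connection. The rigid body obeys
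$$
\dot R=R[\Omega]_\times,\qquad J\dot\Omega+\Omega\times J\Omega=\tau ,
$$
with $J=J^T\succ0$ and torque $\tau\in\mathbb R^3$. In terms of $V=\dot R$,
$$
\nabla_VV=F(R,V)+G_R\tau, \tag{1}
$$
where $F(R,V)=-R[J^{-1}(\Omega\times J\Omega)]_\times$ and $G_R\tau=R[J^{-1}\tau]_\times$. Each $G_R$ is invertible.

For $b\in\mathbb S^2$, the map $p_b(R)=Rb$ is a circle bundle over $\mathbb S^2$. Each of its fibers is a full turn about a fixed axis. A *link* is a finite union of disjoint smoothly embedded circles. Dimension means topological dimension, which never exceeds Hausdorff dimension.

**Informal Problem Statement:** Find as few smooth torque laws as possible so that, from any initial state, one of them decouples the motion along the path from the motion toward it for all future time. Section III-A makes this precise.

## III. Attitude Paths and Linearizing Charts

Let $\mathcal C\subset Q$ be a smooth embedded closed curve with unit tangent $T$ and normal bundle $\pi_N:N\mathcal C\to\mathcal C$. Write $N^{<r}\mathcal C$ and $N^{\le r}\mathcal C$ for the normal disk bundles, and $\mathcal U_r=\{R:\operatorname{dist}(R,\mathcal C)<r\}$. Choose $\delta_{\rm tub}>0$ so that the normal exponential map $\operatorname{Exp}^\perp:N^{<\delta_{\rm tub}}\mathcal C\to\mathcal U_{\delta_{\rm tub}}$ is a diffeomorphism with $\operatorname{dist}(\operatorname{Exp}^\perp\nu,\mathcal C)=\|\nu\|$. Its inverse $\varepsilon_{\rm tub}$ is the coordinate map of [1]. Throughout, fix any $\delta\in(0,\delta_{\rm tub})$.

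Let $s\in\mathbb R$ be arc length along $\mathcal C$, and let $\mathsf n_1(s),\mathsf n_2(s)$ be an orthonormal normal frame that is parallel for the normal connection $\nabla^\perp$. The map
$$
(s,z)\mapsto z_1\mathsf n_1(s)+z_2\mathsf n_2(s)
$$
is a covering $\mathbb R\times\mathbb R^2\to N\mathcal C$ whose deck group is generated by a screw motion. We give $N\mathcal C$ the resulting flat metric. The frame $(T,\mathsf n_1,\mathsf n_2)$ identifies each tangent space of $N\mathcal C$ over $q\in\mathcal C$ with $\mathsf T_q\mathcal C\oplus N_q\mathcal C$.

**Definition 1 (Linearizing chart).** A *chart* $(\mathcal U,\varepsilon)$ consists of an open set $\mathcal U\supset\mathcal C$ and a diffeomorphism $\varepsilon$ from $\mathcal U$ onto an open subset of $N\mathcal C$, with $\varepsilon(q)=0_q$ for $q\in\mathcal C$. Its *singular set* is $Q\setminus\mathcal U$. The chart is *complete* if $\varepsilon(\mathcal U)=N\mathcal C$. It is *normalized* if $\overline{\mathcal U_\delta}\subset\mathcal U$ and $\varepsilon=\varepsilon_{\rm tub}$ on $\overline{\mathcal U_\delta}$.

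Given a chart and $(R,V)\in\mathsf T\mathcal U$, put
$$
\nu=\varepsilon(R),\qquad q=\pi_N(\nu),\qquad v=(v^\parallel,v^\perp)=d\varepsilon_R[V].
$$
The next proposition is the calculation of [1], stated for a general chart.

**Proposition 1 (Normal form in a chart).** *For any chart, the feedback*
$$
\tau=G_R^{-1}\Big(d\varepsilon_R^{-1}\big[a-(\nabla d\varepsilon)_R(V,V)\big]-F(R,V)\Big),\qquad a=(a^\parallel,a^\perp), \tag{2}
$$
*is smooth on $\mathsf T\mathcal U$ and transforms (1) into*
$$
\dot q=v^\parallel,\quad \nabla^{\mathcal C}_{\dot q}v^\parallel=a^\parallel,\qquad
\nabla^\perp_{\dot q}\nu=v^\perp,\quad \nabla^\perp_{\dot q}v^\perp=a^\perp, \tag{3}
$$
*where $\nabla^{\mathcal C}$ is the induced connection on $\mathcal C$. If the chart is complete, $d\varepsilon:\mathsf T\mathcal U\to\mathsf T(N\mathcal C)$ is a diffeomorphism. A solution of (1)–(2) then exists in $\mathsf T\mathcal U$ for as long as the corresponding solution of (3) exists.*

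*Proof.* By the chain rule, the curve $\varepsilon(R(t))$ has velocity $v$ and covariant acceleration $(\nabla d\varepsilon)(V,V)+d\varepsilon[\nabla_VV]$. Under (1)–(2), this acceleration equals $a$. In the coordinates $(s,z)$, this says
$$
v=\Big(\dot sT,\ \sum_i\dot z_i\mathsf n_i\Big),\qquad a=\Big(\ddot sT,\ \sum_i\ddot z_i\mathsf n_i\Big).
$$
Since $T$ and the $\mathsf n_i$ are parallel, these equations are (3). The last assertions follow because a complete chart is a diffeomorphism onto $N\mathcal C$. ∎

*Remark 1 (Velocity-dependent coordinates).* More general state transformations give no further complete linearizations. Suppose a diffeomorphism $\Theta$ from $\mathsf T(N\mathcal C)$ onto an open subset of $\mathsf TQ$ is the identity on $\mathsf T\mathcal C$ and, together with an invertible static feedback, transforms (3) into (1). Both input distributions are the vertical ones, so $\Theta$ sends fibers into fibers and covers a map $\phi:N\mathcal C\to Q$. Differentiating $R=\phi(\nu)$ along solutions gives $\Theta=d\phi$. Injectivity of $\Theta$ makes $\phi$ an injective local diffeomorphism, so $\phi^{-1}$ is a complete chart.

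### A. Problem Statement

**Problem 1 (Global intrinsic linearization).** Find the least number of charts such that

- P1.1: their domains cover $Q$;
- P1.2: each chart is complete;
- P1.3: each chart is normalized, so that (2) is the feedback of [1] on $\mathsf T\mathcal U_\delta$.

The answer depends on one property of the path.

**Definition 2 (Fiber-like path).** The path $\mathcal C$ is *fiber-like* if an ambient isotopy of $Q$ carries it onto a fiber of $p_b$.

## IV. Charts Beyond the Tubular Neighborhood

We first move the cut locus to infinity by the usual radial stretching of a star-shaped set. For a unit normal vector $u$, let
$$
r_{\rm cut}(u)=\sup\{r:\operatorname{dist}(\operatorname{Exp}^\perp(ru),\mathcal C)=r\}\in[\delta_{\rm tub},\pi].
$$
The cut locus $\operatorname{Cut}(\mathcal C)$ is the set of points $\operatorname{Exp}^\perp(r_{\rm cut}(u)u)$. It is classical that $\operatorname{Exp}^\perp$ maps the open set $\mathcal O=\{ru:0\le r<r_{\rm cut}(u)\}$ diffeomorphically onto $Q\setminus\operatorname{Cut}(\mathcal C)$. Itoh and Tanaka [14] proved that $r_{\rm cut}$ is Lipschitz for a compact smooth submanifold of a closed Riemannian manifold. Thus $\operatorname{Cut}(\mathcal C)$ is a Lipschitz image of the unit normal bundle, which is a 2-torus.

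**Proposition 2 (A complete chart for every path).** *There is a complete normalized chart with singular set $\operatorname{Cut}(\mathcal C)$. In this chart, $q$ is the point of $\mathcal C$ closest to $R$.*

*Proof.* Fix $\delta'\in(\delta,\delta_{\rm tub})$. A partition of unity gives a smooth function $\omega:\mathcal O\to[1,\infty)$ with $\omega=1$ on $N^{\le\delta}\mathcal C$ and $\omega(ru)\ge1/(r_{\rm cut}(u)-r)$ for $r\ge\delta'$. Define
$$
\Phi(ru)=\Big(\int_0^r\omega(tu)\,dt\Big)u .
$$
This map is smooth and equals the identity on $N^{\le\delta}\mathcal C$. On each ray its radial derivative is at least one, and the integral diverges as $r\uparrow r_{\rm cut}(u)$. Hence $\Phi:\mathcal O\to N\mathcal C$ is a diffeomorphism preserving base points. Take $\varepsilon=\Phi\circ(\operatorname{Exp}^\perp|_{\mathcal O})^{-1}$. ∎

Smaller singular sets can be obtained by giving up the closest-point projection outside the tube.

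**Lemma 3 (Normalization).** *Let $\varepsilon'$ be a diffeomorphism from an open neighborhood $\mathcal U'$ of $\mathcal C$ onto an open subset of $N\mathcal C$, taking $\mathcal C$ onto the zero section. There are diffeomorphisms $h$ of $Q$ and $\beta$ of $N\mathcal C$ such that $(h^{-1}(\mathcal U'),\beta\circ\varepsilon'\circ h)$ is a normalized chart.*

*Proof.* The bundle $N\mathcal C$ is trivial, so every diffeomorphism of $\mathcal C$ is covered by a bundle automorphism. After composing $\varepsilon'$ with such an automorphism and a dilation, we may assume that $\varepsilon'(q)=0_q$ on $\mathcal C$ and $\varepsilon'(\mathcal U')\supset N^{\le\delta}\mathcal C$.

The restrictions of $(\varepsilon')^{-1}$ and $\operatorname{Exp}^\perp$ to $N^{\le\delta}\mathcal C$ are now two closed tubular neighborhoods of $\mathcal C$. Uniqueness of such neighborhoods and isotopy extension [15, Chs. 4 and 8] give a diffeomorphism $h$ of $Q$ and an orthogonal bundle automorphism $A$ with $h\circ\operatorname{Exp}^\perp=(\varepsilon')^{-1}\circ A$ on $N^{\le\delta}\mathcal C$. Then $A^{-1}\circ\varepsilon'\circ h=\varepsilon_{\rm tub}$ on $\overline{\mathcal U_\delta}$. ∎

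**Proposition 4 (One-dimensional singular sets).**

*(a) A fiber-like path has a complete normalized chart whose singular set is one smooth circle.*

*(b) Every path has a normalized chart $(\mathcal U,\varepsilon)$ for which both $Q\setminus\mathcal U$ and $N\mathcal C\setminus\varepsilon(\mathcal U)$ are links.*

*Proof.* (a) For $d\in\mathbb S^2$, the bundle $p_b$ is trivial over $\mathbb S^2\setminus\{-d\}$. Hence the pair $(Q\setminus p_b^{-1}(-d),\,p_b^{-1}(d))$ is diffeomorphic to $(\mathbb S^1\times\mathbb R^2,\mathbb S^1\times\{0\})$, that is, to $N\mathcal C$ with its zero section. Transport this diffeomorphism by the isotopy and apply Lemma 3.

(b) The set $p_b(\mathcal C)$ is null in $\mathbb S^2$, so some fiber misses $\mathcal C$. Its complement is an open solid torus, which we identify with the complement of an unknot $O\subset\mathbb S^3$. The path becomes a knot in $\mathbb S^3$, and finitely many crossing changes turn it into an unknot.

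Each crossing change is realized by a full twist along a disk meeting the knot twice. This twist is a diffeomorphism of the complement of the boundary circle of the disk [16, Secs. 6D and 9H]. By general position, these circles can be chosen to miss $O$. We obtain links $\Gamma\subset Q\setminus\mathcal C$ and $L\subset\mathbb S^3$, and a diffeomorphism $f:Q\setminus\Gamma\to\mathbb S^3\setminus L$, such that $f(\mathcal C)$ is unknotted.

Let $O'$ be a meridian of $f(\mathcal C)$ small enough to miss $L$. Since $O'\cup f(\mathcal C)$ is a Hopf link, the pair $(\mathbb S^3\setminus O',f(\mathcal C))$ is diffeomorphic to $N\mathcal C$ with its zero section. Remove $f^{-1}(O')$ from the domain of $f$ and apply Lemma 3. ∎

To cover $Q$, we rotate the singular set slightly while keeping the tube fixed.

**Lemma 5 (Covering by rotated charts).** *Suppose the singular set $\Gamma$ of a complete normalized chart is a Lipschitz image of a compact $k$-manifold, and let $mk<3(m-1)$. Then $m$ complete normalized charts cover $Q$, and their singular sets are left translates of $\Gamma$.*

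*Proof.* Let $(\mathcal U,\varepsilon)$ be the chart. Choose a smooth function $\chi$ on $Q$ that is zero on $\overline{\mathcal U_\delta}$ and one on $\Gamma$. For small $\xi\in\mathbb R^3$, the map
$$
h_\xi(R)=\exp\big(\chi(R)[\xi]_\times\big)R
$$
is $C^1$-close to the identity, and is therefore a diffeomorphism. The chart $(h_\xi(\mathcal U),\varepsilon\circ h_\xi^{-1})$ is complete and normalized, with singular set $\exp([\xi]_\times)\Gamma$.

Put $g_i=\exp([\xi_i]_\times)$. If $\Gamma\cap g_2\Gamma\cap\dots\cap g_m\Gamma\ne\emptyset$, then
$$
(g_2,\dots,g_m)=(x_1x_2^{-1},\dots,x_1x_m^{-1})\quad\text{for some }x_1,\dots,x_m\in\Gamma .
$$
These tuples form a Lipschitz image of a compact $mk$-manifold, which is null in the $3(m-1)$-manifold $Q^{m-1}$. Thus $\xi_1=0$ and almost any small $(\xi_2,\dots,\xi_m)$ give a cover. ∎

## V. Topological Obstructions

The lower bounds require neither completeness nor normalization, and they involve only motions starting from rest.

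**Definition 3 (Admissible attitude).** A *linearizing controller* is the feedback (2) in any chart, with any smooth tangential law $a^\parallel(t,R,V)$ and with
$$
a^\perp=-k_p\nu-k_dv^\perp,\qquad k_p,k_d>0. \tag{4}
$$
An attitude $R$ is *admissible* for this controller if $R\in\mathcal U$ and the solution starting from $(R,0)$ at time zero exists in $\mathsf T\mathcal U$ for all $t\ge0$.

For a complete chart with $a^\parallel=0$, every attitude in $\mathcal U$ is admissible.

The main observation is that a body released from rest off the path enters the tube before it first meets the path. We record how it enters. Let $M$ be either $Q$ or $Q\setminus\mathcal C$, and let $p:\widetilde M\to M$ be the universal covering, with deck group $\Pi$. Let $X$ be the set of components of $p^{-1}(\mathcal U_\delta\cap M)$. The group $\Pi$ acts transitively on $X$.

**Lemma 6 (Arrival labels).** *For each linearizing controller there are open sets $W\subset B\subset Q$, with $\mathcal C\subset W\subset\mathcal U_\delta$, and a locally constant $\Pi$-equivariant map*
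$$
\ell:p^{-1}(B\cap M)\to X,
$$
*such that $B$ contains every admissible attitude and $\widetilde R\in\ell(\widetilde R)$ whenever $p(\widetilde R)\in W$.*

*Proof.* Along a solution from rest, (3) and (4) give $z(t)=\psi(t)z(0)$, where
$$
\ddot\psi+k_d\dot\psi+k_p\psi=0,\qquad\psi(0)=1,\quad\dot\psi(0)=0 .
$$
Let $t_*$ be the first positive zero of $\psi$, or $\infty$ if there is none. On $[0,t_*)$ we have $\frac{d}{dt}(e^{k_dt}\dot\psi)=-k_pe^{k_dt}\psi<0$. Hence $\psi$ decreases on this interval, and its limit at $t_*$ is zero.

Choose $r>0$ so small that $W=\varepsilon^{-1}(N^{<r}\mathcal C)\subset\mathcal U_\delta$. Call $t\in[0,t_*)$ an *arrival time* of $R\in\mathcal U$ if the solution from $(R,0)$ exists on $[0,t]$ and $R(t)\in W$. Since $\|\nu(t)\|=\psi(t)\|\nu(0)\|$, the arrival times form an interval. Let $B$ be the set of attitudes having an arrival time. It contains $W$ and all admissible attitudes, and it is open by continuous dependence on initial conditions.

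Let $p(\widetilde R)=R\in B\cap M$, and let $t$ be an arrival time of $R$. The attitude curve stays in $M$ on $[0,t]$, because $\psi>0$ there. Lift it from $\widetilde R$, and let $\ell(\widetilde R)\in X$ be the component containing its endpoint. This does not depend on $t$, since the arrival times form an interval. The same $t$ serves for nearby attitudes, so $\ell$ is locally constant. Equivariance follows from uniqueness of lifts. Taking $t=0$ gives the last assertion. ∎

### A. Contractible Paths

**Proposition 7 (Contractible case).** *If $\mathcal C$ is contractible in $Q$, the admissible attitudes of three linearizing controllers cannot cover $Q$.*

*Proof.* Take $M=Q$ and $\widetilde M=\mathbb S^3$. Then $X$ has two elements, exchanged by the antipodal map, which we denote by $\pm1$. Suppose the sets $B_1,B_2,B_3$ of Lemma 6 cover $Q$, and let $(\chi_i)$ be a subordinate partition of unity. The functions $(\chi_i\circ p)\,\ell_i$, extended by zero, form a continuous odd map $\mathbb S^3\to\mathbb R^3\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. ∎

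### B. Noncontractible Paths

In this subsection $\mathcal C$ is noncontractible and not fiber-like. It is homotopic to a fiber, so the obstruction must come from the way it is knotted.

Take $M=Q\setminus\mathcal C$. For $0<\eta<\delta$, let $E=Q\setminus\mathcal U_\eta$ be the *exterior* of the path. It is a deformation retract of $M$. Hence $\widetilde E=p^{-1}(E)$ is its universal cover, and $X$ is identified with the set of components of $\partial\widetilde E$. Homology has integer coefficients unless indicated otherwise.

We use three published results.

- **(F1)** A compact connected orientable irreducible 3-manifold bounded by a torus is either a solid torus, or is aspherical with $\pi_1$-injective boundary. This follows from the loop and sphere theorems [17].
- **(F2)** In the second case, finitely many disjoint incompressible tori cut the manifold into pieces that are Seifert fibered or have finite-volume hyperbolic interior. This is the Jaco–Shalen–Johannson decomposition combined with Thurston's hyperbolization theorem [17, Ch. 1].
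- **(F3)** Up to isotopy, a lens space contains only one torus that separates it into two solid tori [18].

A *chamber* is the closure of a component of $\widetilde E$ minus the preimages of the tori in (F2). Part (b) below is a form of the analysis in [13], and we include its proof.

**Lemma 8 (Structure of the exterior).**

*(a) One has $H_1(E,\partial E)=0$. The space $\widetilde E$ and each component of $\partial\widetilde E$ are contractible, and $|X|\ge2$.*

*(b) Take a minimal family of tori in (F2). If $g\in\Pi\setminus\{1\}$ fixes two distinct elements of $X$, then these lie in the same chamber. That chamber covers a Seifert piece, and $g$ is a power of its regular fiber.*

*Proof.* (a) The path generates $H_1(Q)=\mathbb Z/2$, so excision gives $H_1(E,\partial E)=H_1(Q,\mathcal C)=0$.

An embedded sphere in $E$ bounds a ball in the irreducible manifold $Q$. This ball cannot contain the noncontractible curve $\mathcal C$, so $E$ is irreducible. If $E$ were a solid torus, (F3) would give an isotopy carrying $\overline{\mathcal U_\eta}$ onto the preimage of a hemisphere under $p_b$. The core of a solid torus is unique up to isotopy, so $\mathcal C$ would be fiber-like. Thus (F1) gives the contractibility statements.

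If $|X|=1$, then $\Pi=\pi_1(\partial E)=\mathbb Z^2$. This is impossible, because the exterior of a knot in a rational homology sphere has first Betti number one.

(b) By duality and (a), $H_2(E;\mathbb Z/2)=H^1(E,\partial E;\mathbb Z/2)=0$. Hence $E$ contains no closed one-sided surface, and no piece is the twisted interval bundle over the Klein bottle. No piece is a solid torus, by incompressibility. Since the family is minimal and $\partial E$ is a single torus, no piece is a product of a torus and an interval. Every Seifert piece therefore has a hyperbolic base orbifold. Minimality also implies that the fibers of adjacent Seifert pieces are not parallel on their common torus.

Suppose $g$ preserves each of two distinct boundary planes of one chamber. For a hyperbolic piece, $g$ would be a parabolic isometry fixing two distinct cusp points, which is impossible. For a Seifert piece, give the base a cusped hyperbolic structure. The same argument shows that $g$ is trivial in the base orbifold group, so $g$ is a power of the regular fiber.

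The adjacency graph of the chambers is a tree. If the two fixed elements of $X$ lay in different chambers, $g$ would fix the path between these chambers. It would then preserve two distinct boundary planes in each of the first two chambers of the path. Both pieces would be Seifert fibered, and $g$ would be a nontrivial power of both fibers in the group $\mathbb Z^2$ of their common torus. The fibers would be parallel, a contradiction. ∎

For a nonnegatively graded complex $K$ of $\mathbb Z\Pi$-modules, let $\mathbb H_*(\Pi;K)$ denote group homology with coefficients in $K$ [19, Ch. VII]. It is invariant under quasi-isomorphisms, has long exact sequences, and satisfies Shapiro's lemma. For a complex of free modules, it is the homology of the coinvariants. In particular,
$$
\mathbb H_3(\Pi;K)=0\quad\text{if $K$ is free and vanishes in degrees above two.} \tag{5}
$$

For a nonempty set $Y$, let $\widehat K_j(Y)$ be the free abelian group on tuples $(y_0,\dots,y_j)$, modulo the tuples having two equal consecutive entries. With the usual alternating boundary, $\widehat K(Y)$ is a resolution of $\mathbb Z$. Put $K(Y)=\widehat K(Y)/\widehat K_0(Y)$. Its only homology is
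$$
\mathcal I(Y)=\ker(\mathbb Z[Y]\to\mathbb Z),
$$
in degree one. Thus, if a group acts on $Y$, its $\mathbb H_j$ with coefficients in $K(Y)$ equals its $H_{j-1}$ with coefficients in $\mathcal I(Y)$.

**Proposition 9 (Noncontractible case).** *If $\mathcal C$ is noncontractible and not fiber-like, the admissible attitudes of three linearizing controllers cannot cover $Q$.*

*Proof.* Suppose they do. Let $(W_i,B_i,\ell_i)$, $i=1,2,3$, be given by Lemma 6, and choose $\eta$ so that $\partial E\subset W_1\cap W_2\cap W_3$. Write $K=K(X)$ and $\mathcal I=\mathcal I(X)$. Let $K_{\le2}$ be the subcomplex of $K$ in degrees at most two.

*Step 1: the fundamental class comes from $K_{\le2}$.* Triangulate $E$ so finely that the closed star of each vertex $x$ lies in some $B_{i(x)}$. Order the vertices so that $i(x)$ is nondecreasing, and lift the ordered simplices to $\widetilde E$. Give each lift $\widetilde x$ the label $\ell_{i(x)}(\widetilde x)$. Sending a simplex to its tuple of labels defines an equivariant chain map $C_*(\widetilde E)\to\widehat K(X)$. It preserves augmentations, so it is a quasi-isomorphism by Lemma 8(a).

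Each vertex of $\partial\widetilde E$ is labeled by the boundary component containing it. The map therefore restricts to $C_*(\partial\widetilde E)\to\widehat K_0(X)$, which is also a quasi-isomorphism by Lemma 8(a). By the five lemma, so is the induced map
$$
\ell_\#:C_*(\widetilde E,\partial\widetilde E)\to K .
$$
Its domain is free over $\mathbb Z\Pi$, and hence
$$
H_j(E,\partial E)\cong\mathbb H_j(\Pi;K)\cong H_{j-1}(\Pi;\mathcal I). \tag{6}
$$

Every tetrahedron has two consecutive vertices with the same index $i$. The edge between them lies in $p^{-1}(B_i\cap M)$, so their labels agree. Thus $\ell_\#$ vanishes in degree three and takes values in $K_{\le2}$. It follows that
$$
\mathbb H_3(\Pi;K_{\le2})\longrightarrow\mathbb H_3(\Pi;K)\cong\mathbb Z\quad\text{is onto.} \tag{7}
$$

*Step 2: the decomposition has no tori.* Let $S$ be the piece containing $\partial E$. Let $K'\subset K$ be the subcomplex spanned by tuples whose entries lie in a single chamber. By Lemma 8(b), $\Pi$ acts freely on the remaining basis tuples. Hence (5) gives $\mathbb H_3(\Pi;K_{\le2}/K'_{\le2})=0$, and $\mathbb H_3(\Pi;K'_{\le2})$ maps onto $\mathbb H_3(\Pi;K_{\le2})$. By (7), it maps onto $\mathbb H_3(\Pi;K)$. This last map factors through $\mathbb H_3(\Pi;K')$, which is therefore nonzero.

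Fix a chamber $\widetilde S$ over $S$, and let $Y\subset X$ consist of the components of $\partial\widetilde E$ that it contains. The complex $K'$ is induced from the $\pi_1(S)$-complex $K(Y)$. Shapiro's lemma gives
$$
\mathbb H_3(\Pi;K')\cong H_2\big(\pi_1(S);\mathcal I(Y)\big)\cong H_3(S,\partial E).
$$
For the second isomorphism, note that $\widetilde S$ and the members of $Y$ are contractible. The free complex $C_*(\widetilde S,\widetilde S\cap\partial\widetilde E)$ thus has $\mathcal I(Y)$, in degree one, as its only homology.

The group $H_3(S,\partial E)$ vanishes if $S$ has a boundary component other than $\partial E$. Therefore $S=E$.

*Step 3: $E$ is not hyperbolic.* If it were, Lemma 8(b) would make $K_{\le2}$ free over $\mathbb Z\Pi$, and (5) would contradict (7).

*Step 4: $E$ is not Seifert fibered.* Suppose it is, and let $\Sigma$ be the underlying surface of its base. The group $H_1(E,\partial E)=0$ maps onto $H_1(\Sigma,\partial\Sigma)$, so $\Sigma$ is a disk. The regular fiber $\mathsf f$ is then central and of infinite order. Since $E$ is not a solid torus,
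$$
\overline\Pi=\Pi/\langle\mathsf f\rangle\cong\mathbb Z/n_1*\dots*\mathbb Z/n_r,\qquad r\ge2,\quad n_i\ge2 .
$$
The element $\mathsf f$ acts trivially on $X$. Thus $\overline\Pi$ acts transitively on $X$, with stabilizer $\mathbb Z^2/\langle\mathsf f\rangle\cong\mathbb Z$.

By Lemma 8(b), $K_{\le2}$ is free over $\mathbb Z\overline\Pi$, so $\mathbb H_3(\overline\Pi;K_{\le2})=0$. By (7) and naturality, the map $\mathbb H_3(\Pi;K)\to\mathbb H_3(\overline\Pi;K)$ is zero. This is the first arrow in the exact sequence
$$
H_2(\Pi;\mathcal I)\to H_2(\overline\Pi;\mathcal I)\to H_0(\overline\Pi;\mathcal I),
$$
which comes from the Hochschild–Serre spectral sequence of the central extension $\langle\mathsf f\rangle\to\Pi\to\overline\Pi$. By (6), the last group equals $H_0(\Pi;\mathcal I)=H_1(E,\partial E)=0$. Hence $H_2(\overline\Pi;\mathcal I)=0$.

On the other hand, $0\to\mathcal I\to\mathbb Z[X]\to\mathbb Z\to0$ gives an exact sequence
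$$
H_3(\overline\Pi;\mathbb Z[X])\to H_3(\overline\Pi;\mathbb Z)\to H_2(\overline\Pi;\mathcal I).
$$
The first group vanishes by Shapiro's lemma, because the stabilizer is infinite cyclic. The middle group is $\bigoplus_i\mathbb Z/n_i\neq0$. So $H_2(\overline\Pi;\mathcal I)\ne0$, a contradiction.

Steps 2–4 together contradict (F2). ∎

### C. Size of the Excluded Set

**Proposition 10 (Dimension bounds).**

*(a) The singular set of every chart has dimension at least one.*

*(b) If $\mathcal C$ is not fiber-like, the attitudes that are not admissible for a given linearizing controller form a set of dimension at least two.*

*Proof.* (a) The map $\pi_N\circ\varepsilon$ retracts $\mathcal U$ onto $\mathcal C$, so $H_1(\mathcal U;\mathbb Q)\ne0$. Since $H_1(Q;\mathbb Q)=0$, we get $H_2(Q,\mathcal U;\mathbb Q)\ne0$. By Poincaré–Alexander duality, this is the Čech group $\check H^1(Q\setminus\mathcal U;\mathbb Q)$. That group vanishes for a compact set of dimension less than one.

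(b) Take $M=Q$ if $\mathcal C$ is contractible, and $M=Q\setminus\mathcal C$ otherwise. In both cases $|X|\ge2$. The label map of Lemma 6 is locally constant and onto, so $p^{-1}(B\cap M)$ is disconnected. A subset of dimension at most one cannot disconnect a connected 3-manifold [20, Ch. IV]. Hence $p^{-1}(M\setminus B)$ has dimension at least two, and so does $M\setminus B$. No attitude in this set is admissible. ∎

## VI. Global Tangential–Transverse Linearization

The constructions of Section IV attain the bounds of Section V, which gives the main result.

**Theorem 11 (Optimal global linearization).** *Consider the fully actuated rigid body (1), any smooth embedded closed path $\mathcal C\subset\mathsf{SO}(3)$, and any $\delta\in(0,\delta_{\rm tub})$. Put*
$$
(m,k)=\begin{cases}(2,1)&\text{if $\mathcal C$ is fiber-like},\\[2pt](4,2)&\text{otherwise}.\end{cases}
$$

*(i) There are $m$ complete normalized charts $(\mathcal U_i,\varepsilon_i)$ with*
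$$
\mathsf T\mathcal U_1\cup\dots\cup\mathsf T\mathcal U_m=\mathsf T\,\mathsf{SO}(3).
$$
*Each singular set is compact and has finite $k$-dimensional Hausdorff measure. On each $\mathsf T\mathcal U_i$, the smooth feedback (2) makes the rigid body equivalent to the normal form (3) on the whole of $\mathsf T(N\mathcal C)$.*

*(ii) Both numbers are optimal. The admissible attitudes of fewer than $m$ linearizing controllers never cover $\mathsf{SO}(3)$, and the nonadmissible attitudes of each such controller have dimension at least $k$. In particular, $m$ is the answer to Problem 1, and every complete chart has a singular set of dimension at least $k$.*

*(iii) There is a normalized chart, not necessarily complete, whose singular set is a link and which has the following property. For every smooth feedback $a$ on $\mathbb R\times\mathsf T(N\mathcal C)$ making (3) forward complete, the solution of (1)–(2) exists for all $t\ge0$ from almost every initial state in $\mathsf T\,\mathsf{SO}(3)$. No chart has a singular set of dimension less than one.*

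*Proof.* (i) Start from Proposition 4(a) if $\mathcal C$ is fiber-like, and from Proposition 2 otherwise. The condition $mk<3(m-1)$ of Lemma 5 reads $2<3$ and $8<9$, respectively. Lemma 5 gives the charts, and Proposition 1 gives the normal form.

(ii) For fiber-like paths, both bounds follow from Proposition 10(a). For the other paths, they follow from Propositions 7, 9 and 10(b). The statements about complete charts follow by taking $a^\parallel=0$, which makes all of $\mathcal U$ admissible.

(iii) Use the chart of Proposition 4(b), and put $L=N\mathcal C\setminus\varepsilon(\mathcal U)$. The states over $L$ form a 4-dimensional submanifold $Z$ of the 6-manifold $\mathsf T(N\mathcal C)$. Consider the pairs $(t,y)\in\mathbb R\times Z$ for which the solution of (3) through $y$ at time $t$ extends to time zero. They form an open subset of a 5-manifold, on which evaluation at time zero is smooth. Its image is therefore null.

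Every other solution of (3) avoids $Z$ for all $t\ge0$ and corresponds to a solution of (1)–(2). The states over $Q\setminus\mathcal U$ also form a null set. The last assertion is Proposition 10(a). ∎

*Remark 2 (Scope of the lower bound).* In part (i), the index is chosen from the initial attitude and then kept, which takes one or two bits of memory and no switching. Part (ii) concerns this class of static linearizing controllers, and it holds even if the choice also uses the initial velocity. It makes no claim about dynamic extensions, or about hybrid controllers that reset their coordinates during the motion.

## VII. Transverse Stabilization and Tangential Progression

Use (4) together with a smooth tangential law $a^\parallel=\kappa^\parallel(t,q,v^\parallel)$ whose tangential subsystem is forward complete. In any one chart of Theorem 11(i), every solution starting in $\mathsf T\mathcal U_i$ then converges to the path. This set is open, has full measure, and does not depend on the gains.

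The coefficients of (2) may grow near the singular set. The overlap between the charts lets us avoid that region and obtain uniform bounds.

**Corollary 12 (Exponential path following from every state).** *There are $m$ complete normalized charts, open subsets $\mathcal O_1,\dots,\mathcal O_m$ of their domains that cover $Q$, and a constant $c$ depending only on $\mathcal C$, $\delta$ and $J$, with the following properties. Given any initial state, choose $i$ with $R(0)\in\mathcal O_i$ and use chart $i$ for all time. Then*
$$
\|v(0)\|\le c\|V(0)\|,\qquad\|V\|\le c\|v\|,\qquad\|\tau\|\le c\big(\|a\|+\|v\|^2\big). \tag{8}
$$
*Under (4) and any tangential law as above, the solution exists for all $t\ge0$, the set $\mathsf T\mathcal C$ is forward invariant, and*
$$
\operatorname{dist}(R(t),\mathcal C)+\|v^\perp(t)\|\le c_1e^{-\lambda t}\big(\operatorname{dist}(R(0),\mathcal C)+\|v^\perp(0)\|\big). \tag{9}
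$$
*The constants $c_1,\lambda>0$ are independent of the initial state and of the tangential law.*

*Proof.* Let $\phi_i=\varepsilon_i^{-1}$ for the charts of Theorem 11(i). By compactness, there is $\rho>\delta$ such that the sets $\mathcal O_i=\phi_i(N^{<\rho}\mathcal C)$ cover $Q$. Choose a diffeomorphism $\varrho:[0,\infty)\to[0,\rho+1)$ that is the identity on $[0,\rho]$ and has bounded first and second derivatives. The map
$$
\beta(s,z)=\big(s,\ \varrho(\|z\|)\,z/\|z\|\big)
$$
descends to a diffeomorphism $N\mathcal C\to N^{<\rho+1}\mathcal C$ with bounded first and second derivatives.

We use the complete normalized charts inverse to $\widehat\phi_i=\phi_i\circ\beta$. Since $N^{\le\rho+1}\mathcal C$ is compact, $d\widehat\phi_i$ and $\nabla d\widehat\phi_i$ are bounded on $N\mathcal C$. Along a solution,
$$
V=d\widehat\phi_i[v],\qquad G_R\tau=d\widehat\phi_i[a]+(\nabla d\widehat\phi_i)(v,v)-F(R,V).
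$$
As $F$ is quadratic in $V$, the last two bounds in (8) follow. On $\mathcal O_i$ the new chart equals $\varepsilon_i$, and $\overline{\mathcal O_i}$ is compact in $\mathcal U_i$. This gives the first bound.

Under (4), $\ddot z+k_d\dot z+k_pz=0$. Hence (3) is forward complete, and $\|\nu\|+\|v^\perp\|$ decays exponentially with constants depending only on the gains. Proposition 1 gives existence for all time.

In a normalized chart, $\|\nu\|\le\delta$ holds exactly when $\operatorname{dist}(R,\mathcal C)\le\delta$, and the two quantities are then equal. Consequently,
$$
\operatorname{dist}(R,\mathcal C)\le\frac\pi\delta\|\nu\|,\qquad\|\nu(0)\|\le\frac\rho\delta\operatorname{dist}(R(0),\mathcal C).
$$
These inequalities yield (9). Invariance follows because $\mathsf T\mathcal C=\{\nu=0,\ v^\perp=0\}$. ∎

For example, write $v^\parallel=\sigma T$ and take the speed law $\dot\sigma=-k_\parallel(\sigma-\sigma_{\rm ref})$ of [1], with $k_\parallel>0$ and constant $\sigma_{\rm ref}$. Both $\|a\|$ and $\|v\|$ remain below a constant multiple of $1+\|\Omega(0)\|$. By (8),
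$$
\sup_{t\ge0}\|\tau(t)\|\le c_2\big(1+\|\Omega(0)\|^2\big),
$$
with $c_2$ independent of the initial state.

## VIII. Closed-Form Examples

Represent attitudes by unit quaternions $\pm w$, where $w=w_1+w_2\mathbf j$ and $w_1,w_2\in\mathbb C$.

*The fiber path.* The rotations about $e_1$ form the fiber $\mathcal C=\{w_2=0\}$, with arc-length parameterization $s\mapsto\pm e^{is/2}$. The directions $\mathbf j$ and $\mathbf k$ are parallel for the normal connection along its lift. Hence $N\mathcal C$ is $\mathbb R\times\mathbb C$ modulo $(s,z)\sim(s+2\pi,-z)$. For $\mu\in\{0,1\}$, define
$$
\varepsilon_\mu(\pm w)=\Big(2\arg(w_1+\mu w_2),\ \frac{2w_2}{|w_1+\mu w_2|}\Big),\qquad w_1+\mu w_2\ne0 .
$$
The inverse sends $(s,z)$ to the unit vector along $(e^{is/2}-\mu z/2,\ z/2)$. Both charts are therefore complete. Their singular circles $\{w_1=0\}$ and $\{w_1=-w_2\}$ are disjoint, so they cover $Q$. They are not normalized, but this is not needed for Proposition 1.

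*Regular precession.* For coprime positive integers $n,l$ and $0<\alpha<\pi$, consider the embedded path
$$
\gamma(\theta)=\exp(n\theta[e_1]_\times)\exp(\alpha[e_2]_\times)\exp(l\theta[e_1]_\times),\qquad\theta\in\mathbb R/2\pi\mathbb Z .
$$
Its quaternion lift is
$$
(w_1,w_2)=\big(\cos\tfrac\alpha2\,e^{i(n+l)\theta/2},\ \sin\tfrac\alpha2\,e^{i(n-l)\theta/2}\big).
$$
There are three cases.

- If $|n-l|=1$, letting $\alpha$ increase to $\pi$ is an isotopy onto the fiber $\{w_1=0\}$.
- If $n+l$ is even, the lift closes up, so the path is contractible.
- Otherwise $n+l\ge3$ and $|n-l|\ge3$. The torus $|w_1|=\cos(\alpha/2)$ splits $Q$ into two solid tori, around which the path winds $n+l$ and $|n-l|$ times. By van Kampen's theorem, its exterior has the nonabelian group $\langle x,y\mid x^{n+l}=y^{|n-l|}\rangle$, so the path is not fiber-like.

Thus two controllers suffice exactly when $|n-l|=1$. The precessions $(n,l)=(1,2)$ and $(1,4)$ are homotopic, yet they need two and four controllers, respectively.

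## IX. Conclusions

For a fully actuated rigid body and any smooth embedded closed attitude path, the tangential–transverse normal form of [1] can be realized from every initial state, without changing the feedback near the path. A single choice among finitely many smooth controllers gives exact decoupling for all time, uniform exponential convergence, and a uniform torque bound. Among static linearizing controllers chosen in this way, exactly two are needed for fiber-like paths and exactly four for all others.
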